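# Which Fourier models have a localized basis? Polytopes, convex spectra and the critical dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many risk bounds for minimum contrast estimators assume that the model has a localized orthonormal basis, in the sense of Birgé and Massart. The Fourier basis is not localized, but the assumption concerns the space and leaves the choice of basis free. We ask which spaces of trigonometric polynomials satisfy it. On the circle, the polynomials of degree at most $N$ do, for every design density bounded above and below. For the uniform design, so do all models whose frequencies fill a polytope with a bounded number of facets, in any dimension, or an arbitrary symmetric convex set in the plane. For a ball in dimension three, the best localization constant has exact order $\ln D$, where $D$ is the dimension of the model. From dimension four on, it grows polynomially. These lower bounds hold for the spectral models of every closed Riemannian manifold.

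**Keywords:** localized basis, strongly localized basis, sup-norm, trigonometric polynomials, finite-dimensional models.

## 1 Introduction

An orthonormal basis $(\varphi_k)_{k=1}^D$ of a linear model is localized if $\sum_k|\varphi_k|\le r\sqrt D$, with $r$ independent of $D$. Birgé and Massart [4] introduced this property in their study of sieves. It turns a coordinatewise bound into a sup-norm bound, and it is a standard hypothesis in model selection [3, 17].

To prove sup-norm consistency of least-squares estimators, Saumard [16] added a multiscale structure and a condition on supports, which define *strongly* localized bases. He checked these conditions for histograms, piecewise polynomials and Haar expansions, and suggested that all classical localized examples satisfy them. This raises a prior question: which classical models have a localized basis at all?

Fourier models are usually treated separately from localized ones, as in [18]. The Fourier basis only gives $r\le\sqrt{2D}$. On the circle with uniform design, translates of the Dirichlet kernel give $r=O(\ln D)$, the Lebesgue constant of trigonometric interpolation. Tensorization gives powers of $\ln D$ for boxes. Such translates are ill-suited to other shapes, since triangles and balls have no Riesz basis of exponentials [14]. We know of no earlier determination of the optimal order of $r$ for these models, and of no lower bound tending to infinity.

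We show that the logarithm can be removed on the circle, even for an irregular design density. We also obtain a bounded constant for polytopes and for planar convex sets. These models are localized but not strongly localized. Curvature of the set of frequencies becomes an obstruction exactly in dimension three.

Several of our tools have known origins. For the uniform design on the circle, our basis is close in spirit to Bochkarev's polynomial bases [6] and to local cosine bases [8]. For other designs, we use the weighted Haar system of [16, Lemma 6] and the classical testing argument for Muckenhoupt's condition [11], whose connection with interpolation nodes is developed in [13]. The rotation in Lemma 8 is a variant of the folding of Coifman and Meyer [8]. Lemma 11 is a version, on manifolds, of Helson's inequality. In Euclidean space, that inequality is due to Bampouras and Perfekt [2] for the ball and to Bampouras [1] for general convex sets.

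Section 2 fixes the framework and Section 3 reformulates the problem. The results are stated in Section 4, and Section 5 relates them to least-squares regression. Section 6 contains the proofs of the theorems.

## 2 Framework

Let $P^X$ be the law of the design on a compact space $\mathcal X$. Let $M$ be a $D$-dimensional space of continuous real functions, equipped with the norm $\|\cdot\|_2$ of $L_2(P^X)$. Its *localization index* is

$$\bar r(M)=\frac1{\sqrt D}\inf_{\varphi}\sup_{|\beta|_\infty\le1}\Big\|\sum_k\beta_k\varphi_k\Big\|_\infty=\frac1{\sqrt D}\inf_\varphi\sup_{x\in\mathcal X}\sum_k|\varphi_k(x)|,$$

where $\varphi$ runs over the orthonormal bases of $M$. Always $\bar r(M)\ge1$. A family of models is localized when its indices are bounded.

Strong localization [16] is the following assumption on an orthonormal basis.

**(Aslb)** There are a partition $(\Pi_i)_{i=1}^p$ of the indices and positive numbers $A_i,r_M,A_c$ such that, for all $\beta$,

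$$\sum_i\sqrt{A_i}\le r_M\sqrt D,\qquad\Big\|\sum_k\beta_k\varphi_k\Big\|_\infty\le r_M\sum_i\sqrt{A_i}\max_{k\in\Pi_i}|\beta_k|.\tag{1}$$

Moreover, the support of a function indexed in $\Pi_i$ meets at most $A_c(A_jA_i^{-1}\vee1)$ supports of functions indexed in $\Pi_j$.

We consider two families of models.

- **Fourier models.** Let $\Omega=-\Omega$ be a bounded convex subset of $\mathbb R^d$. Then $M(\Omega)$ is the space of real trigonometric polynomials on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with frequencies in $\Omega\cap\mathbb Z^d$.
- **Spectral models.** On a smooth closed Riemannian manifold, let $(e_j)$ be a real eigenbasis, orthonormal for the volume measure, with $-\Delta e_j=\lambda_j^2e_j$ and $\lambda_j\ge0$. Then $E_\lambda=\operatorname{Span}\{e_j;\lambda_j\le\lambda\}$.

If $B_N$ is the closed Euclidean ball of radius $N$, then $M(B_N)=E_{2\pi N}$ on $\mathbb T^d$.

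The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters allowed in the statement at hand.

## 3 The problem of localization

Write $e(t)=e^{2\pi it}$. For a finite set $\Lambda\subset\mathbb R^d$, put $\mathbf e_x=(e(k\cdot x))_{k\in\Lambda}$ and

$$\rho(\Lambda)=\inf_U\sup_{x\in\mathbb R^d}\|U\mathbf e_x\|_{\ell_1},$$

where $U$ runs over unitary matrices. When $\Lambda\subset\mathbb Z^d$, the coordinates of $U\mathbf e_x$ form an orthonormal basis of the complex polynomials with frequencies in $\Lambda$, for Lebesgue measure.

Clearly $\rho(\Lambda)\le|\Lambda|$. Direct sums and tensor products give

$$\rho(\Lambda\sqcup\Lambda')\le\rho(\Lambda)+\rho(\Lambda'),\qquad\rho(\Lambda\times\Lambda')\le\rho(\Lambda)\rho(\Lambda').\tag{2}$$

Also, $\rho$ is invariant under injective affine maps, because $e((Ak+b)\cdot x)=e(b\cdot x)e(k\cdot A^\top x)$.

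To return to real models, let $\Lambda_+$ be the set of points of $\Omega\cap\mathbb Z^d$ whose first nonzero coordinate is positive. If $(\psi_j)$ is an orthonormal basis for $\Lambda_+$, then the functions $1,\sqrt2\operatorname{Re}\psi_j,\sqrt2\operatorname{Im}\psi_j$ form one for $M(\Omega)$. For the uniform design, this gives

$$\sqrt D\,\bar r(M(\Omega))\le1+2\rho(\Lambda_+).\tag{3}$$

The positivity condition defines a convex subset of $\mathbb R^d$. That subset is a disjoint union of $d$ sets, each given by at most $2d$ linear inequalities.

## 4 Results

### 4.1 Existence of localized bases

**Theorem 1.** *Assume that $P^X$ has a density $f$ on $\mathbb T$ with $0<c_{\min}\le f\le c_{\max}$. There are $C$ and $\theta\in(0,1)$, depending only on $c_{\min}$ and $c_{\max}$, with the following property. Every model $M=M([-N,N])$ has an orthonormal basis, partitioned into classes $\Pi_0,\dots,\Pi_J$, such that*

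$$\sup_x\sum_{k\in\Pi_j}|\varphi_k(x)|\le C\theta^{J-j}\sqrt D,\qquad0\le j\le J.$$

*In particular, $\bar r(M)\le C/(1-\theta)$.*

No regularity of $f$ is needed. The basis even satisfies (1), with $A_j=\theta^{2(J-j)}D$.

**Theorem 2.** *Let the design be uniform on $\mathbb T^d$. If $\Omega$ is a symmetric convex polytope with at most $F$ facets, then $\bar r(M(\Omega))\le C_{d,F}$.*

The constant is independent of the size, shape and orientation of the polytope, whose facets may have irrational slopes. The theorem covers, for instance, truncation by total degree with arbitrary anisotropic weights.

**Theorem 3.** *Let the design be uniform on $\mathbb T^d$, and let $\Omega$ be bounded, convex and symmetric.*

1. *If $d=2$, then $\bar r(M(\Omega))\le C$, with $C$ absolute.*
2. *If $d=3$, then $\bar r(M(\Omega))\le C\ln(2D)$, with $C$ absolute.*
3. *If $d\ge4$, then $\bar r(M(B_N))\le C_dD^{(d-3)/(2d+2)}$.*

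### 4.2 An obstruction

**Theorem 4.** *Let $\mathcal X$ be a smooth closed Riemannian manifold of dimension $d\ge3$, and let $P^X$ have a density $0<f\le c_{\max}$. There is $c>0$, depending only on $\mathcal X$ and $c_{\max}$, such that for all large $\lambda$,*

$$\bar r(E_\lambda)\ge\begin{cases}c\ln D&\text{if }d=3,\\ c\,D^{(d-3)/(4d)}&\text{if }d\ge4.\end{cases}$$

Theorems 1, 3 and 4 together settle the question for balls in every dimension.

**Corollary 5.** *For the uniform design on $\mathbb T^d$, the models $M(B_N)$ are localized if and only if $d\le2$. For $d=3$, their index has exact order $\ln D$, which is the largest order possible for a convex spectrum.*

For $d\ge4$, our two exponents differ and we do not determine the exact one. We also leave open the case of curved surfaces, and that of general designs in Theorems 2 and 3.

## 5 Application to least-squares regression

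The models above separate the two notions of localization.

**Proposition 6.** *If a Fourier model satisfies* **(Aslb)**, *then $r_M^2A_c\ge\sqrt D$.*

Indeed, the supports of two nonzero trigonometric polynomials always meet. Hence $|\Pi_i|\le A_c$, and at least $D/A_c$ classes are nonempty. For $k\in\Pi_i$, (1) gives $1\le\|\varphi_k\|_\infty\le r_M\sqrt{A_i}$. Summing over the nonempty classes yields $D/A_c\le r_M^2\sqrt D$.

Thus trigonometric polynomials on the circle form a classical localized family that is not strongly localized. Only the condition on supports fails.

Theorems 1, 2 and 3(1) verify assumption (H4) of [17] for these models. The first-order lower bound on the empirical excess risk in [17, Theorem 2, (43)] therefore applies to them, under the boundedness and noise assumptions made there, for $D$ between the orders $(\ln n)^2$ and $n/(\ln n)^2$. The two-sided bounds of that theorem also require sup-norm consistency, which we do not address here. By Theorem 4, no choice of basis gives (H4) with a uniform constant for spectral models in dimension three or more.

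## 6 Proofs

### 6.1 Proof of Theorem 1

Here $N$ is an integer and $D=2N+1$. Distances $|x-t|$ are taken on the circle, and $B(x,r)$ is a closed arc.

Szegő quadrature [12] provides distinct nodes $x_1,\dots,x_D\in[0,1)$ and weights $w_a>0$ such that $\int gf=\sum_aw_ag(x_a)$ for all trigonometric polynomials $g$ of degree at most $2N$. Set

$$\omega(x)=\prod_a\sin\pi(x-x_a),\qquad F_x(t)=\frac{\omega(x)}{\sin\pi(x-t)}.$$

The function $x\mapsto F_x(x_a)$ belongs to $M$ and vanishes at every node except $x_a$. These $D$ functions are therefore orthogonal. Choose $\mu_a>0$ so that $u_a(x)=\sqrt{\mu_a}F_x(x_a)$ has norm one, and put $\mu=\sum_a\mu_a\delta_{x_a}$. Then

$$Hh(x)=\int F_xh\,d\mu$$

defines an isometry of $L_2(\mu)$ onto $M$. Comparison with Lebesgue measure gives

$$\|F_x\|_{L_2(\mu)}^2=\sum_au_a(x)^2=\sup_{s\in M,\ \|s\|_2\le1}s(x)^2\in\Big[\frac D{c_{\max}},\frac D{c_{\min}}\Big].\tag{4}$$

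Our basis will be the image under $H$ of a Haar basis of $L_2(\mu)$. We first need a regularity property of $\mu$.

**Lemma 7.** *There is $r_0=C/D$ such that, for all $x$ and all $r\ge r_0$,*

$$\tau_x(r):=\int\frac{d\mu(t)}{r^2+|t-x|^2}\le C\,\frac{\mu(B(x,r))}{r^2}.$$

**Proof of Lemma 7.** We may assume $r<1/2$. By (4), $|u_a(x_a)|\ge c\sqrt D$ and $\|u_a\|_\infty\le C\sqrt D$. Bernstein's inequality for derivatives gives $|u_a|\ge c\sqrt D$ on $B(x_a,2\delta)$, for some $\delta=c/D$. Since $u_a$ vanishes at the other nodes, the arcs $J_a=B(x_a,\delta)$ are disjoint. With $d\nu=\omega^2dx$, we have

$$\mu_a\nu(J_a)=\int_{J_a}u_a(y)^2\sin^2\pi(y-x_a)\,dy\ge cD^{-2}.\tag{5}$$

Suppose that no node lies within $L/D$ of some point $y$, with $L\ge1$. Apply the quadrature to the Fejér kernel of degree $N$ centered at $y$. The nodes are $2\delta$-separated and $w_a=u_a(x_a)^{-2}\le C/D$, so

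$$c_{\min}\le\frac C{D^2}\sum_a|y-x_a|^{-2}\le\frac CL.$$

All gaps between nodes are thus at most $C/D$. For a suitable $r_0=C/D$, the arc $B=B(x,r)$ contains at least $cDr$ of the arcs $J_a$. By (5) and Cauchy–Schwarz,

$$\mu(B)\nu(B)\ge cr^2.\tag{6}$$

Put $S=\int_{B^c}|t-x|^{-2}d\mu(t)$ and $h(t)=\mathbf 1_{B^c}(t)/\sin\pi(x-t)$, so that $\|h\|^2_{L_2(\mu)}\le S$. For $y\in[x-r,x+r]$ and $t\notin B$,

$$0<\sin\pi(y-t)\,\sin\pi(x-t)\le2\pi^2|t-x|^2.$$

Hence $|Hh|\ge cS|\omega|$ on $B$. As $H$ is an isometry and $f\ge c_{\min}$, we get $S^2\nu(B)\le CS$. Then (6) gives $S\le C\mu(B)/r^2$, which proves the lemma. ■

**Proof of Theorem 1.** If $4r_0>1$, then $D$ is bounded and any orthonormal basis will do, by (4). Otherwise, let $J$ be the largest integer with $2^{-J}\ge4r_0$. We always have

$$\tau_x(r)-\tau_x(2r)\ge\frac{\mu(B(x,r))}{4r^2},\qquad\mu(B(x,2r))\le5r^2\tau_x(r).$$

By Lemma 7, $\tau_x$ therefore decays geometrically and $\mu$ is doubling at scales above $r_0$. So there is $\theta<1$ such that

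$$\tau_x(2r)\le\theta^4\tau_x(r)\quad(r\ge r_0),\qquad c\mu(I)\le\mu(I')\le\theta^4\mu(I),\tag{7}$$

whenever $I'$ is a half of a dyadic interval $I\subset[0,1)$ of generation less than $J$. By (4), $\omega(x)^2\tau_x(r)\le CD$ for every $r$. Iterating (7) yields

$$\omega(x)^2\tau_x(2^{-j})\le CD\,\theta^{4(J-j)},\qquad0\le j\le J.\tag{8}$$

We build an orthonormal basis of $L_2(\mu)$ by attaching functions to dyadic intervals.

- To $[0,1)$, attach the normalized constant.
- To each $I$ of generation $j<J$, attach a function of norm one and mean zero, supported in $I$ and constant on each half.
- To each $I$ of generation $J$, attach an orthonormal basis of the functions of mean zero supported in $I$. There are at most $C$ of them, since the nodes are separated.

Let $\Pi_j$ index the images under $H$ of the functions of generation $j$. Fix $j$ and $x$. By continuity, we may assume that $x$ is not a node. Write $d_I=\operatorname{dist}(x,I)$.

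Suppose first that $d_I\ge2^{-j}$. A function $h$ attached to $I$ has mean zero, and $|F_x'|\le C|\omega(x)|d_I^{-2}$ on $I$. Thus

$$|Hh(x)|\le C|\omega(x)|\,2^{-j}d_I^{-2}\sqrt{\mu(I)}.$$

By Cauchy–Schwarz and (8), these intervals contribute at most

$$C|\omega(x)|\Big(\sum_I\frac{4^{-j}}{d_I^2}\Big)^{1/2}\Big(\sum_I\frac{\mu(I)}{d_I^2}\Big)^{1/2}\le C|\omega(x)|\sqrt{\tau_x(2^{-j})}\le C\sqrt D\,\theta^{2(J-j)}.$$

At most three intervals of generation $j$ remain. If $j=J$, they contribute at most $C\sqrt D$, by (4). If $j<J$, put $i=\lceil(J+j)/2\rceil$ and $B=B(x,2^{-i})$. By (7), a function attached to $I$ satisfies $|h|\le C\mu(I)^{-1/2}$. Also $\mu(I\cap B)\le3\theta^{4(i-j)}\mu(I)$, since $B$ meets at most three intervals of generation $i$. Using (4) and (8), with norms in $L_2(\mu)$,

$$|Hh(x)|\le\|F_x\mathbf 1_{B^c}\|+\|F_x\|\,\|h\mathbf 1_B\|\le C\sqrt D\big(\theta^{2(J-i)}+\theta^{2(i-j)}\big)\le C\sqrt D\,\theta^{J-j}.\qquad■$$

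### 6.2 Proof of Theorem 2

Theorem 1 with $f=1$ gives $\rho(I)\le C\sqrt{|I|}$ for every interval $I$ of integers; when $|I|$ is even, split off one point. By (2), a bound of the same form holds for rectangles. We need three further lemmas.

**Lemma 8.** *Let $g$ be an affine function with integer coefficients, positive on a finite interval $I$ of integers. Then $T=\{(k,l)\in\mathbb Z^2;\ k\in I,\ 0\le l<g(k)\}$ satisfies $\rho(T)\le C\sqrt{|T|}$, with $C$ absolute.*

**Proof of Lemma 8.** Assume first that $h\le g\le2h$ on $I$. Removing one column costs $C\sqrt h$, so we may assume that $|I|$ is even. Let $\sigma$ be the reflection of $I$ and let $I_0$ be its left half. The integer $m=g(k)+g(\sigma k)$ does not depend on $k$, and $m/3\le g\le2m/3$. Put

$$a=\lfloor m/2\rfloor\ge m/3,\qquad b(k)=a-g(\sigma k)\le m/6.$$

We exchange the tops of the columns $k$ and $\sigma k$ by a gradual rotation. For $v\in\ell_2(T)$ and $k\in I_0$, set

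$$p(k,l)=v(k,l)\quad(0\le l<g(k)),\qquad q(k,l)=v(\sigma k,l-b(k))\quad(b(k)\le l<a).$$

Fix a smooth function $\vartheta$, equal to $0$ on $(-\infty,1/6]$ and to $\pi/2$ on $[1/3,\infty)$. Define

$$\begin{aligned}v_1&=\cos\vartheta(l/m)\,p+\sin\vartheta(l/m)\,q&&\text{on }R_1=\{k\in I_0,\ 0\le l<a\},\\ v_2&=-\sin\vartheta(l/m)\,p+\cos\vartheta(l/m)\,q&&\text{on }R_2=\{k\in I_0,\ b(k)\le l<g(k)\}.\end{aligned}$$

For $m/6<l<m/3$, all four quantities are defined and the map is a rotation. For other $l$, undefined terms have coefficient zero, and the map only relabels coordinates up to sign. Hence $v\mapsto(v_1,v_2)$ is unitary. Since $g(k)-b(k)=m-a$, both $R_1$ and $R_2$ are affine images of rectangles.

Now take $v=\mathbf e_x$. Then $p$ and $q$ are unimodular multiples of characters in $(k,l)$. On $R_1\cup R_2$ we have $|l|\le m$. Extend $\cos\vartheta$ and $\sin\vartheta$ from $[-1,1]$ to smooth compactly supported functions. Fourier inversion then writes each $v_i$ as an integral of characters against a measure of total variation at most $C$. Applying optimal unitaries on $R_1$ and $R_2$, we obtain

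$$\rho(T)\le C\big(\rho(R_1)+\rho(R_2)\big)\le C\sqrt{|I|h}.$$

In general, put $G=\max_Ig$ and split $I$ into the intervals on which $2^{-i-1}G<g\le2^{-i}G$. The resulting bounds sum to $C\sqrt{|I|G}$, and $|I|G\le2|T|$. ■

**Lemma 9.** *Let $\Omega\subset\mathbb R^d$ be bounded and convex, and let $W$ be large enough in terms of $d$. After a change of basis of $\mathbb Z^d$, one of the following holds.*

*(a) The set $\Omega\cap\mathbb Z^d$ lies in at most $W+1$ hyperplanes $\{k_1=\text{const}\}$.*

*(b) The set $\Omega$ lies in a coordinate box whose sides $W\le L_1\le\dots\le L_d$ are powers of two, and whose volume $V$ is at most $C_d|\Omega\cap\mathbb Z^d|$. Every convex subset $E$ of this box satisfies*

$$\big||E\cap\mathbb Z^d|-\operatorname{vol}E\big|\le C_dV/W.\tag{9}$$

**Proof of Lemma 9.** If $\Omega$ has empty interior, its lattice points lie in a rational hyperplane and (a) holds.

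Otherwise, John's theorem encloses $\Omega$ in an ellipsoid of volume at most $C\operatorname{vol}\Omega$. The width of this ellipsoid is a Euclidean norm on linear forms. By Hermite's theorem [7], a Euclidean lattice has a basis whose norms have product at most $C_d$ times its covolume. So there is a basis of the integer linear forms whose widths on $\Omega$ have product at most $C\operatorname{vol}\Omega$.

Use these forms as coordinates, round the widths up to powers of two, and sort them. If $L_1<W$, then (a) holds. If not, rescale the box to the unit cube. The rescaled lattice cubes that meet $\partial E$ lie within $\sqrt d/W$ of it, so by convexity their total volume is at most $C/W$. This proves (9). Taking $E=\Omega$ gives the bound on $V$. ■

Call *$F$-cell* a bounded set defined by at most $F$ affine inequalities, strict or not. By (3), the next lemma implies Theorem 2.

**Lemma 10.** *Every $F$-cell $\Omega\subset\mathbb R^d$ satisfies $\rho(\Omega\cap\mathbb Z^d)\le C_{d,F}|\Omega\cap\mathbb Z^d|^{1/2}$.*

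**Proof of Lemma 10.** We use induction on $d$, the case $d=1$ being known. By affine invariance, the induction hypothesis holds for translates of arbitrary lattices.

Triangulating the closure of an $F$-cell splits the cell into at most $C_{d,F}$ relatively open simplices, each of which is a $2d$-cell. We may therefore assume $F=2d$. Below, a *cell* is defined by a number of inequalities bounded in terms of $d$ alone.

Put $\Lambda=\Omega\cap\mathbb Z^d$ and $D=|\Lambda|$. We shall find sets $\Lambda_j$, each consisting of the lattice points of a $2d$-cell, such that

$$\rho(\Lambda)\le C_0\sqrt D+\sum_j\rho(\Lambda_j),\qquad\sum_j\sqrt{|\Lambda_j|}\le\tfrac12\sqrt D,\tag{10}$$

with $C_0$ depending only on $d$. Induction on $D$ then gives $\rho(\Lambda)\le2C_0\sqrt D$.

We shall choose a small $\varepsilon$ and then a large $W$, both depending only on $d$. Constants $C$ are independent of both, and constants $C_\varepsilon$ are independent of $W$.

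In case (a) of Lemma 9, the induction hypothesis applied to each slice gives $\rho(\Lambda)\le C\sqrt{(W+1)D}$. In case (b), rescale the box to $[0,1]^d$. The lattice becomes a translate $\Gamma$ of $\Gamma_0=\prod_iL_i^{-1}\mathbb Z$. We cut $\Omega$ into pieces that can be estimated directly and small *remainders*.

*Step 1: rounding the slopes.* Write points as $(t,y)\in\mathbb R^{d-1}\times\mathbb R$. Partition the projection of $\Omega$ according to the ordering of the affine functions that bound $y$. This gives at most $C$ cells $B$. Above each of them, the fibers of $\Omega$ have affine endpoints $G_-(t)\le G_+(t)$ in $[0,1]$.

If $B$ contains no ball of radius $\varepsilon$, the part of $\Omega$ above it has volume at most $C\varepsilon$. We declare it a remainder.

Otherwise $|\nabla G_\pm|\le1/\varepsilon$. Put $q=\lceil1/\varepsilon\rceil$. Choose affine functions $g_\pm$, with gradients in $q^{-1}\mathbb Z^{d-1}$, such that on the unit cube

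$$0<g_--G_-\le C\varepsilon,\qquad0<G_+-g_+\le C\varepsilon.$$

Above $B$, the set $\Omega$ consists of the *core* $\{t\in B,\ g_-(t)\le y<g_+(t)\}$ and two cells of volume at most $C\varepsilon$. These two cells are remainders.

*Step 2: shearing the core.* Write $g=g_+-g_-=c_0+\sum_{j\le i}c_jt_j$, with $c_i\ne0$. Let $S$ be the affine map that replaces $y$ by $y-g_-(t)$ and $t_i$ by

$$u=t_i+\sum_{j<i}(c_j/c_i)\,t_j.$$

If $g$ is constant, take $u=t_1$. Denote the other $d-2$ coordinates by $z$. The core becomes

$$\{(u,z)\in B',\ 0\le y<g(u)\},\tag{11}$$

where $B'$ is a cell on which $g>0$.

The linear part $S_0$ of $S$ is lower triangular with unit diagonal. Its entries are rational, with numerators and denominators bounded by $C_\varepsilon$. Choose a positive integer $Q\le C_\varepsilon$ such that $QS_0^{-1}$ has integer entries.

Since $L_j$ divides $L_{j+1}$, every lower triangular integer matrix maps $\Gamma_0$ into itself. Hence $Q\Gamma_0\subset S_0\Gamma_0$, with index $Q^d$. So $S\Gamma$ is a union of $Q^d$ translates of the product lattice $Q\Gamma_0$.

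*Step 3: the core when $d=2$.* Split each translate into $q$ translates of $qQL_1^{-1}\mathbb Z\times QL_2^{-1}\mathbb Z$. In the coordinates of this lattice, the upper edge of (11) has the integer slope $qg'L_2/L_1$. Lemma 8 applies, so the core contributes at most $C_\varepsilon\sqrt D$ to $\rho(\Lambda)$.

*Step 4: the core when $d\ge3$.* Divide the projection of $B'$ on the $u$-axis into $n$ intervals $I$ of equal length. Put

$$g_I=\inf_Ig,\qquad B_I=B'\cap\{u\in I\},\qquad Z_I=\{z;\ I\times\{z\}\subset B'\}.$$

Each inequality defining $B'$ gives one inequality defining $Z_I$, so $Z_I$ is a cell. Above $I$, the set (11) is the disjoint union of

$$B_I\times[0,g_I),\qquad Z_I\times\{u\in I,\ g_I\le y<g(u)\},\qquad\{(u,z)\in B_I,\ z\notin Z_I,\ g_I\le y<g(u)\}.$$

The first two sets are products of cells of dimension less than $d$. Apply (2) and the induction hypothesis on each translate of $Q\Gamma_0$. Each of these two sets then contributes at most $C_\varepsilon\sqrt D$.

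The third set is a disjoint union of at most $C$ cells, which we declare remainders. For fixed $z$, the section of $B'$ is an interval, so at most two intervals $I$ are only partly covered by it. The length of $I$ and the oscillation of $g$ on $I$ are both at most $C_\varepsilon/n$.

We thus have at most $Cn$ new remainders, of total volume at most $C_\varepsilon n^{-2}$. By Cauchy–Schwarz, the square roots of their volumes sum to at most $C_\varepsilon n^{-1/2}$. Choose $n$, in terms of $\varepsilon$ and $d$, so that this is at most $\sqrt\varepsilon$.

*Step 5: counting.* Undo the shears, which preserve volume, and split the remainders into $2d$-cells. We get at most $C_\varepsilon$ cells, and the square roots of their volumes sum to at most $C\sqrt\varepsilon$. Let $\Lambda_j$ be their sets of lattice points. By (9) and $V\le CD$,

$$\sum_j\sqrt{|\Lambda_j|}\le\big(C\sqrt\varepsilon+C_\varepsilon W^{-1/2}\big)\sqrt D.$$

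Choosing $\varepsilon$ and then $W$ gives (10). ■

### 6.3 Proof of Theorem 3

**Parts 1 and 2.** By (3), it suffices to bound $\rho(\Lambda)$, where $\Lambda$ is the set of lattice points of any bounded convex set. Write $D=|\Lambda|$, and apply Lemma 9 to $P=\operatorname{conv}\Lambda$ with a fixed $W$. Case (a) reduces to the preceding dimension. In case (b), $\operatorname{vol}P\le CD$.

We use two published facts.

- Reisner, Schütt and Werner [15]: if a $d$-polytope has $n\ge n_0(d)$ vertices, then for at least half of them, deleting that vertex and taking the convex hull of the others removes at most a fraction $C_dn^{-(d+1)/(d-1)}$ of the volume.
- Blichfeldt [5]: a full-dimensional lattice polytope of volume $v$ contains at most $d!\,v+d\le(d+1)!\,v$ lattice points.

Starting from $P$, we delete vertices one at a time. Let $P_n$ be the current polytope, with $n>\max(n_0,13)$ vertices. As $d\le3$, Euler's formula shows that more than half of the vertices have at most $12$ neighbors. One of them, say $v$, also satisfies the volume bound above. Delete it to obtain $P_{n-1}$. This polytope is full-dimensional, since otherwise $v$ would be adjacent to every other vertex.

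The set $P_n\setminus P_{n-1}$ is the union of the sets $\operatorname{conv}(v,G)\setminus G$, over the facets $G$ of $P_{n-1}$ whose inequality is violated by $v$.

Every vertex $w$ of such a facet is a neighbor of $v$. To see this, let $\alpha\le0$ be the facet inequality. Let $\beta$ be an affine function that vanishes at $w$ and is negative at the other vertices of $P_n$. Then $|\beta(v)|\alpha+\alpha(v)\beta$ vanishes at $v$ and $w$, and is negative at all other vertices.

Consequently, there are boundedly many pyramids $\operatorname{conv}(v,G)$, each with boundedly many facets. So $P_n\setminus P_{n-1}$ is a disjoint union of boundedly many cells. By the two facts above, it contains at most $CDn^{-(d+1)/(d-1)}$ lattice points. The last polytope of the sequence is also a cell. Lemma 10 now gives

$$\rho(\Lambda)\le C\sqrt D\sum_{n=1}^Dn^{-\frac{d+1}{2(d-1)}}.$$

The exponent is $3/2$ for $d=2$ and $1$ for $d=3$, which proves both parts.

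**Part 3.** We may assume that $N$ is large. Subdivide the faces of $[-1,1]^d$ dyadically. This gives nested partitions of $\mathbb R^d\setminus\{0\}$, with at most $C2^{j(d-1)}$ cones in generation $j$. Each cone $K$ is defined by boundedly many inequalities and has a unit vector $u_K$ such that

$$(1-\varepsilon_j)|k|\le u_K\cdot k\le|k|\quad(k\in K),\qquad\varepsilon_j=C4^{-j}.$$

Let $j_0$ be the first index with $\varepsilon_j<1/2$, and let $J$ be the last one with $2^J\le N^{d/(d+1)}$. For $j_0\le j\le J$, set

$$P_j=\bigcup_K\{k\in K;\ u_K\cdot k\le(1-2\varepsilon_j)N\},$$

the union being over generation $j$. Apart from the origin, $P_j$ lies between the balls of radii $(1-2\varepsilon_j)N$ and $(1-\varepsilon_j)N$. These sets therefore increase with $j$.

We use the classical estimate $|B_R\cap\mathbb Z^d|=\operatorname{vol}B_R+O(R^{d(d-1)/(d+1)})$; see [9]. With $P_{j_0-1}=\emptyset$, it shows that $P_j\setminus P_{j-1}$ contains at most $CN^d4^{-j}$ lattice points. This set consists of one cell in each cone. The same estimate leaves at most $CN^{d(d-1)/(d+1)}$ lattice points in $B_N\setminus P_J$.

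Intersect all the pieces with $\Lambda_+$. Lemma 10 and Cauchy–Schwarz give, for $d\ge4$,

$$\rho(\Lambda_+)\le CN^{d/2}\sum_{j=j_0}^J2^{j(d-3)/2}+CN^{\frac{d(d-1)}{d+1}}\le CD^{\frac{d-1}{d+1}}.$$

We conclude by (3). ■

### 6.4 Proof of Theorem 4

We use two standard consequences of the short-time parametrix for the wave equation; see [10] and [19, Chapters 4 and 5]. The first is Weyl's law,

$$\dim E_\lambda=c_{\mathcal X}\lambda^d+O(\lambda^{d-1}).$$

The second is the stationary phase bound for the frequency-localized wave kernel. For $\chi\in C_c^\infty(0,\infty)$, put

$$U_\lambda(t,x,y)=\sum_j\chi(\lambda_j/\lambda)e^{it\lambda_j}e_j(x)e_j(y).$$

There is $t_0>0$ such that, for $0\le t\le t_0$ and $\lambda\ge1$,

$$|U_\lambda(t,x,y)|\le C\lambda^d(1+\lambda t)^{-\frac{d-1}2}\big(1+\lambda|t-\operatorname{dist}(x,y)|\big)^{-2}.\tag{12}$$

**Lemma 11.** *For $\lambda\ge1$, every $s=\sum_js_je_j\in E_\lambda$ satisfies*

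$$\sum_{\lambda/2\le\lambda_j\le\lambda}\frac{s_j^2}{(1+\lambda-\lambda_j)^{(d+1)/2}}\le C\lambda^{\frac{d-1}2}\Big(\int|s|\,d\mathrm{vol}\Big)^2.$$

**Proof of Lemma 11.** Put $a=(d+1)/2$. Take $\chi\ge0$ equal to $1$ on $[1/2,1]$. Take a smooth $\eta$ on $[0,\infty)$, equal to $1$ near $0$ and vanishing beyond $t_0$. As $u\to+\infty$, the classical endpoint asymptotics give

$$\psi(u):=e^{i\pi a/2}\int_0^\infty t^{a-1}\eta(t)e^{-itu}\,dt\sim\Gamma(a)u^{-a}.$$

Fix $u_0\ge1$ such that $\operatorname{Re}\psi(u)\ge cu^{-a}$ for $u\ge u_0$. Consider the operator with eigenvalues $m_j=\chi(\lambda_j/\lambda)\psi(\lambda+u_0-\lambda_j)$ in the basis $(e_j)$. By (12), its kernel is bounded by

$$C\int_0^{t_0}t^{\frac{d-1}2}|U_\lambda(t,x,y)|\,dt\le C\lambda^{\frac{d+1}2}\int_{\mathbb R}\frac{dt}{(1+\lambda|t|)^2}\le C\lambda^{\frac{d-1}2}.$$

Hence $\sum_j(\operatorname{Re}m_j)s_j^2\le C\lambda^{(d-1)/2}(\int|s|\,d\mathrm{vol})^2$.

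For $\lambda_j>\lambda$, the sign of $\operatorname{Re}m_j$ is irrelevant, because $s_j=0$. For $\lambda_j\le\lambda$, we have $\operatorname{Re}m_j\ge c\chi(\lambda_j/\lambda)(1+\lambda-\lambda_j)^{-a}$. The lemma follows. ■

**Proof of Theorem 4.** Define an operator $\Psi$ on $E_\lambda$ by

$$\Psi e_j=\mathbf 1_{\{\lambda_j\ge\lambda/2\}}(1+\lambda-\lambda_j)^{-(d+1)/4}e_j.$$

Let $(\varphi_k)$ be any basis of $E_\lambda$ that is orthonormal in $L_2(P^X)$. The trace of $\Psi$ does not depend on the inner product. Using $f\le c_{\max}$ and Lemma 11,

$$\operatorname{tr}\Psi=\sum_k\langle\Psi\varphi_k,\varphi_k\rangle_{L_2(P^X)}\le\sum_k\|\Psi\varphi_k\|_2\le C\lambda^{\frac{d-1}4}\int\sum_k|\varphi_k|\,d\mathrm{vol}.$$

By Weyl's law, there is a constant $b$ such that every interval of length $b$ in $[\lambda/2,\lambda]$ contains at least $c\lambda^{d-1}$ of the $\lambda_j$. Therefore

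$$\operatorname{tr}\Psi\ge c\lambda^{d-1}\sum_{1\le i\le\lambda/(2b)}i^{-(d+1)/4}.$$

Since $D$ is of order $\lambda^d$, the last two displays give

$$\bar r(E_\lambda)\ge c\,\lambda^{\frac{d-3}4}\sum_{1\le i\le\lambda/(2b)}i^{-(d+1)/4}.$$

The right-hand side is of order $\ln D$ for $d=3$, and of order $D^{(d-3)/(4d)}$ for $d\ge4$. ■
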